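# Limits on the Global Convergence Rate of Deterministic Consensus-Based Optimization over Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract— We study how fast a distributed optimization scheme can approach the exact collective minimizer from every initial state when the communication weights keep changing. The agents run a common deterministic program and receive only weighted averages of $p$ real numbers, with unknown doubly stochastic weights. We consider error bounds that are uniform in the initial state, the initial time and the number of agents. For a continuous, time-invariant scheme with a compact state set in $\mathbb R^q$, the worst-case error after $k$ steps is at least a scheme-dependent constant times $k^{-pq}$. When a common clock and growing memory are allowed, a bound $Ce^{-g(k)}$ with $g$ nondecreasing is attainable if and only if $\sum_k g(k)/k^2<\infty$. Uniform linear convergence is therefore impossible in this model. The lower bounds hold for scalar quadratic costs, exact arithmetic, and weights arbitrarily close to exact averaging.**

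## I. INTRODUCTION

A distributed optimization scheme that serves as a control protocol has to run indefinitely. Links change, memories are disturbed, agents leave, and there is no coordinator to restart the computation. Convergence from every initial state is therefore a basic requirement.

Nedić and Ozdaglar [1] combined local gradient steps with weighted averaging. Kvaternik and Pavel [2] studied the global *practical* stability of this scheme on a fixed graph, assuming Lipschitz gradients and a strongly convex collective cost. The estimates approach a neighbourhood of the minimizer, which can be shrunk by reducing the step size. They left time-varying graphs for future work.

Two lines of research remove the residual error. Gradient tracking and related methods [3]–[5] converge linearly to the minimizer, and several do so on switching graphs. Their states must start on a particular subspace, and a single fault can leave a permanent bias. Integral and self-healing methods [6], [7] converge from every initial state on a fixed graph. Their equilibria depend on the graph, so each switch causes a new transient. This is described in [7, Remark 6] as a drawback of the known self-healing methods. Similar difficulties arise in dynamic average consensus [8].

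Can a better scheme, perhaps a nonlinear one, converge linearly to the exact minimizer from every initial state while the graph switches?

We show that it cannot, if it is deterministic, communicates only through weighted averages of fixed dimension, and has a guarantee that is uniform in the initial time and the network size. We also determine what is possible instead.

1. A continuous, time-invariant scheme with a compact, finite-dimensional state set converges at best polynomially (Theorem 3.1).
2. For arbitrary deterministic schemes, a bound $Ce^{-g(k)}$ with $g$ nondecreasing requires $\sum_k g(k)/k^2<\infty$ (Theorem 3.2). Every such bound is attained for smooth costs with a strongly convex sum, using a common clock and logarithmically growing memory (Theorem 3.4).
3. Knowing the number of agents $m$ does not remove the obstruction. For all large cubes $m$, a bound $\exp(m^{1/12}-\gamma k)$ forces $\gamma=O(1/\log m)$ (Theorem 3.3).

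To our knowledge, these are the first such limits for nonlinear schemes with auxiliary states and exact real messages. The lower bound in [9] allows nonlinear updates, but only one real state per agent. The self-stabilizing algorithms in [10] exchange individual messages whose size grows with the network, and so lie outside our model.

Our proofs use the fact that averaging conserves the sum of the messages. If a population can be reweighted while respecting these conservation laws, then suitable weights hide the change from every agent. We obtain such reweightings in two ways. One uses the Borsuk–Ulam theorem inside a stationary population. The other chooses the weights so that they quantize the net flow into each agent.

Several ingredients are borrowed. Duplicating agents is standard for anonymous networks [11]. Our entropy accounting is akin to that of priority encoding [12], and one step follows the collision argument of the leftover hash lemma [13]. Repeated recomputation is a classical route to self-stabilization [14].

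Section II gives the model, Section III contains the results and proofs, and Section IV concludes.

### A. General Notation

We write $\mathbf 1$ for the vector of ones, $e_j$ for a coordinate vector, and $\phi=\frac1m\mathbf 1\mathbf 1^T$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum absolute row sum of a matrix. Logarithms are natural, $a_+=\max\{a,0\}$, and $\log^+a=(\log a)_+$. Shannon entropy is denoted by $H$. A vector indexed by the agents is also regarded as a random variable, evaluated at a uniformly chosen agent.

## II. PROBLEM SETTING

The agents seek the minimizer $y^*$ of
$$J(y)=\frac1m\sum_{i=1}^mJ_i(y),\qquad y\in\mathbb R^n .$$

**A2.1:** (a) Each $\nabla J_i$ is $L$-Lipschitz, and $\|\nabla J_i(0)\|\le G$. (b) $J$ is strongly convex with constant $\mu>0$. ◊

As in [2], the individual costs need not be convex.

**A2.2:** The weight matrices $P[k]$ are nonnegative and doubly stochastic. The product $\Phi$ of any $B$ consecutive matrices satisfies $\|\Phi-\phi\|_\infty\le\frac12$. ◊

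A *scheme* consists of a nonempty state set $S$ and maps $M_k,F_k,X_k$, common to all agents, which are executed as
$$\begin{aligned}h_i[k]&=M_k(s_i[k],J_i)\in\mathbb R^p, & w_i[k]&=\textstyle\sum_j[P[k]]_{i,j}\,h_j[k],\\ s_i[k+1]&=F_k(s_i[k],w_i[k],J_i)\in S,\quad & x_i[k]&=X_k(s_i[k],J_i).\end{aligned}\tag{1}$$
Agent $i$ sends $h_i$, receives $w_i$, and estimates $y^*$ by $x_i$. It observes neither the weights nor the individual messages. The set $S$ is arbitrary, and the maps may be discontinuous and may use the entire local cost. An iteration with several successive exchanges counts as several steps. The methods of [1], [3]–[5] and the basic method of [7] can be written in this form.

We call a scheme *regular* if $S$ is a compact subset of $\mathbb R^q$, $q\ge1$, and its maps are independent of $k$ and continuous in $(s,w)$ for each fixed cost.

Our lower bounds use only a small class of problems. Fix $\delta\in(0,\frac14]$, and let $\mathcal P_\delta$ consist of the doubly stochastic $m\times m$ matrices whose entries are all at least $(1-\delta)/m$. We take $n=1$ and
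$$J_i(y)=\tfrac12(y-u_i)^2,\qquad u_i\in[0,1],\qquad P[k]\in\mathcal P_\delta .\tag{2}$$
These problems satisfy A2.1 and A2.2 with $L=\mu=G=B=1$, and $y^*$ is the mean of the $u_i$. Define
$$\varepsilon_m(k)=\sup\ \frac1m\sum_{i=1}^m\big|x_i[k_0+k]-y^*\big|,\qquad \varepsilon(k)=\sup_m\varepsilon_m(k).\tag{3}$$
The first supremum is over problems (2), initial times $k_0\ge0$ and initial states $s_i[k_0]\in S$. Our aim is to determine how fast $\varepsilon(k)$ can decay. Remark 3.1 treats guarantees that hold only on bounded sets of initial states.

## III. MAIN RESULTS

We begin by describing what the network can deliver in one step. For a bounded random vector $h\in\mathbb R^p$, define
$$Z(h)=\{\mathbb E[\sigma(h-\mathbb Eh)]:\ \sigma\text{ is a random variable with }|\sigma|\le1\}.$$
This set is compact, convex and symmetric, with support function $a\mapsto\mathbb E|a^T(h-\mathbb Eh)|$. Its span contains $h-\mathbb Eh$ almost surely.

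Choose a basis $b_1,\dots,b_r\in Z(h)$ of this span with maximal volume. By Cramer's rule,
$$Z(h)\subset\Big\{\sum_jc_jb_j:|c_j|\le1\Big\}\subset pZ(h).\tag{4}$$
Taking $\sigma$ to be the sign of a coordinate also gives
$$h-\mathbb Eh=\sum_jc_jb_j,\qquad \mathbb E|c_j|\le1 .\tag{5}$$
Throughout, $\eta=\delta/(32p)$.

**Lemma 3.1:** Let $h_i,w_i\in\mathbb R^p$, $1\le i\le m$, satisfy $\mathbb Ew=\mathbb Eh$ and $w_i-\mathbb Eh\in16\eta Z(h)$. Then $Ph=w$ for some $P\in\mathcal P_\delta$.

*Proof:* Write $b_j=\mathbb E[\sigma_j(h-\mathbb Eh)]$ with $|\sigma_j|\le1$, and $w_i-\mathbb Eh=\sum_j\xi_j(i)b_j$. Then $\mathbb E\xi_j=0$, and $|\xi_j|\le16\eta$ by (4). Set
$$[P]_{i,i'}=\frac1m\Big(1+\sum_j\xi_j(i)\big(\sigma_j(i')-\mathbb E\sigma_j\big)\Big).$$
The rows and columns sum to one, and $Ph=w$. The sum over $j$ has magnitude at most $32p\eta=\delta$. ■

Fix a window $I=\{k_0,\dots,k_0+k-1\}$. A *script* consists of an input $u$, a state at time $k_0$, and received values $w_t$, $t\in I$. Through (1) it determines one agent's messages $h_t$, its final estimate $x$, and its *flows* $f_t=w_t-h_t$.

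A probability law on scripts is *balanced* if $\mathbb Ef_t=0$ for all $t\in I$. It is *slack* if, in addition, $w_t-\mathbb Eh_t\in\eta Z(h_t)$ almost surely for all $t\in I$.

**Lemma 3.2:** Let $\nu$ be slack, and let $\nu'$ be a balanced law with density at least $\frac12$ with respect to $\nu$. Suppose that either

(a) both laws have finite support and rational weights, or

(b) the scheme is regular and $u\in\{0,1\}$.

Then $|\mathbb E'u-\mathbb Eu|\le3\varepsilon(k)$, where primes refer to $\nu'$.

*Proof:* Fix $t$ and drop the subscript. For every $a$,
$$\mathbb E'|a^T(h-\mathbb E'h)|\ge\tfrac12\mathbb E|a^T(h-\mathbb E'h)|\ge\tfrac14\mathbb E|a^T(h-\mathbb Eh)|,$$
so $Z\subset4Z'$. Since $\mathbb E'h=\mathbb E'w$, we have $w-\mathbb E'h\in2\eta Z\subset8\eta Z'$. Thus both laws satisfy the slackness condition with $8\eta$ in place of $\eta$. We claim that each of them then satisfies
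$$\mathbb E|x-\mathbb Eu|\le\varepsilon(k).\tag{6}$$

In case (a), take a finite population whose scripts have exactly the given law. Lemma 3.1 supplies weights under which every agent follows its script, and (6) follows from (3).

In case (b), sample $m$ independent scripts and let $m\to\infty$. Almost surely, the empirical means $\bar h,\bar w$ converge to $\mathbb Eh$, and the support function of the empirical set $Z_m$ converges to that of $Z$, uniformly on the unit sphere. All deviations lie in the span of $Z$. Hence, for large $m$,
$$w_i-\bar w\in12\eta Z\subset16\eta Z_m .$$
Apply Lemma 3.1 to $w_i-\bar w+\bar h$. The resulting matrices map the scripted messages to the scripted received values up to a uniform error $o(1)$. Stochastic matrices do not increase the maximum error, and the maps in (1) are uniformly continuous on compact sets. By induction over the $k$ steps, the actual run stays within $o(1)$ of the scripts. This proves (6).

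Finally,
$$|\mathbb E'u-\mathbb Eu|\le\mathbb E|x-\mathbb Eu|+\mathbb E|x-\mathbb E'u|\le\mathbb E|x-\mathbb Eu|+2\mathbb E'|x-\mathbb E'u|,\tag{7}$$
which is at most $3\varepsilon(k)$. ■

Our first result concerns the continuous, time-invariant systems to which classical Lyapunov analysis applies.

**Theorem 3.1:** For every regular scheme there is a constant $c_0>0$, depending on the scheme and on $\delta$, such that
$$\varepsilon(k)\ge c_0\,k^{-pq}\qquad\text{for all }k\ge1 .$$

*Proof:* We use only the inputs $u\in\{0,1\}$. By rescaling the messages, we may assume that $\|h\|\le1$.

*(a): Segments that an agent forgets.* Let $\Theta$ be the compact convex set of pairs $\theta=(c,\Gamma)$, where $c\in\mathbb R^p$, $\|c\|\le1$, and $\Gamma$ is symmetric with eigenvalues in $[0,4]$.

A *segment* is a tuple $(u,j,s,\tau)$, with a label $j\in\{1,\dots,p\}$, a state $s\in S$ and a unit vector $\tau\in\mathbb R^{q+1}$. Given $\theta$, an agent with input $u$ executes the segment by starting at $s$ and receiving
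$$w_t=c+\tfrac\eta2\,\tau_t\,\Gamma e_j,\qquad t=0,\dots,q .\tag{8}$$
Its final state $s_\theta^+(u,j,s,\tau)\in\mathbb R^q$ is continuous in all arguments. By the Borsuk–Ulam theorem, for each $(u,j,s)$ there is a $\tau$ with
$$s_\theta^+(u,j,s,\tau)=s_\theta^+(u,j,s,-\tau).\tag{9}$$

*(b): A stationary population.* Let $\Lambda(\theta)$ be the set of probability laws on segments such that

- (9) holds almost surely;
- the law is invariant under $\tau\mapsto-\tau$;
- $(u,j)$ is uniformly distributed;
- $(u,j,s_\theta^+)$ and $(u,j,s)$ have the same law.

This set is convex. To see that it is nonempty, form for each $(u,j)$ an infinite chain of segments satisfying (9), each starting where the previous one ends. Take a weak limit point of the empirical laws of the chain, symmetrize in $\tau$, and average over $(u,j)$. The space of segments is compact, and the four conditions pass to joint limits of $\theta$ and the law. Thus $\Lambda$ has a compact graph.

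For $\lambda\in\Lambda(\theta)$, let $h$ be the message at a uniformly chosen position of a $\lambda$-distributed segment. The correspondence
$$(c,\Gamma)\mapsto\big\{\big(\mathbb Eh,\ \mathbb E(h-c)(h-c)^T\big):\lambda\in\Lambda(c,\Gamma)\big\}\subset\Theta$$
has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point. Fix this point and a corresponding $\lambda$.

Concatenate segments into a two-sided stationary Markov chain. Each segment is drawn from $\lambda$, conditioned on having the input and label of its predecessor and on starting at the predecessor's final state. Shift time by an independent uniform offset in $\{0,\dots,q\}$. The result is a stationary process $(u,s_t,h_t,w_t)$, in which $h_t$ has mean $c$ and covariance $\Gamma$.

By symmetry, $\mathbb Ew_t=c$. Also
$$\Gamma e_j=\mathbb E\big[e_j^T(h_t-c)\,(h_t-c)\big]\in2Z(h_t).$$
By (8), the law $\nu$ of the script on $\{0,\dots,k-1\}$ is therefore slack.

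We will use the following consequence of (9) and the symmetry of $\lambda$:

(F) Reversing the sign of $\tau$ in the segment that begins at a given time, if there is one, preserves the law of the process. It changes neither $u$ nor any flow outside that segment.

*(c): A finite impulse response.* Relabel so that $\Gamma e_1,\dots,\Gamma e_r$ form a basis of the range of $\Gamma$. All flows lie in this range almost surely, and we express them in this basis.

For $j\le r$, let $n_j$ be the least index such that, with positive probability, the label is $j$ and $\tau_{n_j}\ne0$. If the label is $j$ and a segment begins at time $t-n_j$, let $\chi_{j,t}$ be the sign of that segment's $\tau_{n_j}$. Otherwise let $\chi_{j,t}=0$. Define $r\times r$ matrices $D_d$ by
$$D_de_j=\mathbb E[\chi_{j,t}f_{t+d}].$$
By stationarity, they do not depend on $t$.

Reversing the segment changes the sign of $\chi_{j,t}$. It leaves unchanged $h_t$, the flows before time $t$, and the flows after time $t+q$. By (F), $D_d=0$ unless $0\le d\le q$. Moreover, $D_0e_j=\mathbb E[\chi_{j,t}(w_t-c)]$, which by (8) is a positive multiple of the $j$th basis vector. Hence $D_0$ is invertible.

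Put $D(z)=\sum_dD_dz^d$. Its determinant is a nonzero polynomial of degree at most $rq$, so
$$\det D(z)=(1-z)^\ell\,\Delta(z),\qquad \Delta(1)\ne0,\qquad \ell\le pq .$$
Let $z$ act on sequences as the unit delay. The sequence $\psi_t=t^\ell/(\ell!\,\Delta(1))$ satisfies $\det D(z)\,\psi\equiv1$. For $\beta>0$, define
$$v=\mathbb E[(2u-1)f_0],\qquad a=-\beta\,\operatorname{adj}D(z)\,(\psi v).$$
Then $a_t\in\mathbb R^r$ is $\beta$ times a fixed polynomial in $t$ of degree at most $pq$, and
$$\beta v+\sum_{d=0}^qD_d\,a_{t-d}=0\qquad\text{for all }t .\tag{10}$$
Choose $\beta=c_1k^{-pq}$, with $c_1\in(0,1]$ independent of $k$ and small enough that $|a_{j,t}|\le1$ for $-q\le t<k$.

*(d): Reweighting.* Define
$$W=\prod_{t=-q}^{k-1}\prod_{j=1}^r(1+a_{j,t}\chi_{j,t})\ge0 .$$
If $r=0$, all flows vanish, and we simply take $W=1$ and $\beta=1$.

Expand the product. A monomial in the $\chi_{j,t}$ that is not identically zero involves one label and pairwise disjoint segments. Reversing any one of these segments changes its sign, and at most one of them contains a given time. By (F),
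$$\mathbb EW=1,\qquad\mathbb E[Wu]=\tfrac12,\qquad\mathbb E[Wf_t]=\sum_dD_d\,a_{t-d}\quad(0\le t<k).$$

Weight the process by $\frac12+\frac14\big(1+\beta(2u-1)\big)+\frac14W$, and let $\nu'$ be the resulting law of the script. Its density is at least $\frac12$, it is balanced by (10), and $\mathbb E'u-\mathbb Eu=\beta/8$. Lemma 3.2(b) gives $\varepsilon(k)\ge\beta/24$. ■

We now drop every regularity assumption. The following lemma takes the place of the topological argument. A *dyadic window* is a set of the form $\{i2^j,\dots,(i+1)2^j-1\}$, and $Y_I$ denotes $(Y_t)_{t\in I}$.

**Lemma 3.3:** (a) An integer random variable $Y$ with $\mathbb E|Y|\le A$, $A>0$, satisfies $H(Y)\le1+\log(1+2A)$.

(b) Let $T=2^\ell$, and let $Y_0,\dots,Y_{T-1}$ and $U_0,\dots,U_{\ell-1}$ take finitely many values. Suppose that $H(U_j)-2H(U_j|Y_I)\ge\gamma_j$ for each $j<\ell$ and every dyadic window $I\subset[0,T)$ of length $2^j$. Then
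$$\sum_{j<\ell}\frac{(\gamma_j)_+}{2^{j+1}}\le\frac1T\Big(\sum_tH(Y_t)-H(Y_0,\dots,Y_{T-1})\Big).\tag{11}$$

*Proof:* For (a), apply Gibbs' inequality with reference weights $e^{-|y|/A}$, whose sum over the integers is at most $1+2A$.

For (b), the bracket in (11) telescopes into the sum of $H(Y_I)+H(Y_{I'})-H(Y_I,Y_{I'})$ over all pairs $I,I'$ that are the two halves of a dyadic window. There are $T/2^{j+1}$ pairs with halves of length $2^j$. Each term is a mutual information. It is nonnegative, and it is at least $H(U_j)-H(U_j|Y_I)-H(U_j|Y_{I'})\ge\gamma_j$. ■

**Theorem 3.2:** Every scheme (1) satisfies
$$\sum_{j\ge0}2^{-j}\log^+\frac1{\varepsilon(2^j)}\le2p\log\frac{200p^2}\delta+18 .\tag{12}$$
In particular, if $\varepsilon(k)\le Ce^{-g(k)}$ with $g\ge0$ nondecreasing, then $\sum_{k\ge1}g(k)/k^2<\infty$.

*Proof:* Fix $\ell$ and finite numbers $g_j$, $j<\ell$, with $0\le g_j\le\log^+(1/\varepsilon(2^j))$. Put $R_j=\lfloor e^{g_j}\rfloor$. Let $m$ be a common multiple of the $R_j$, and take $u_i=(i-1)/m$. Start the agents at time zero in any states.

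*(a): Quantizing the flows.* We choose the weights one step at a time. Let $Q=p/\eta$, and expand the messages at time $t$ as in (5). For each $j$, the numbers $Qc_j(i)$ sum to zero over the agents. Round each of them up or down to an integer $Y_{t,j}(i)$, keeping the sum zero. Set
$$w_i=h_i-\frac1Q\sum_jY_{t,j}(i)\,b_j .\tag{13}$$
Then $\mathbb Ew=\mathbb Eh$, and $w_i-\mathbb Eh\in(p/Q)Z(h)=\eta Z(h)$ by (4). Lemma 3.1 provides $P[t]$. On every window, the empirical law $\nu$ of the resulting scripts is slack.

Let $Y_t=(Y_{t,j})_j$, evaluated at a uniformly chosen agent. By (5), $\mathbb E|Y_{t,j}|\le Q+1$. Lemma 3.3(a) gives
$$H(Y_t)\le p\big(1+\log(2Q+3)\big)\le p\log(200p^2/\delta).\tag{14}$$

*(b): The flows in each window reveal the input.* For a window $I$ of length $k$, let $V_I\subset\mathbb R^m$ be spanned by $\mathbf 1$ and the integer vectors $Y_{t,j}$, $t\in I$. Linear programming duality gives
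$$\min_{v\in V_I}\mathbb E|u-v|=\max\{\mathbb E[\psi u]:\ |\psi_i|\le1,\ \psi\perp V_I\}.$$
The constraints have integer coefficients, so the maximum is attained at a rational $\psi$. By (13), the law $\nu'=(1+\psi/2)\nu$ is balanced. Lemma 3.2(a) bounds the maximum by $6\varepsilon(k)$. Hence some function $v$ of $Y_I$ satisfies
$$\mathbb E|u-v|\le6\varepsilon(k).\tag{15}$$

*(c): Summing over scales.* The variable $U_j=\lfloor R_ju\rfloor$ is uniform on $R_j$ values, so $H(U_j)\ge g_j-1$. Let $I$ have length $2^j$. If $g_j>0$, then (15) yields $\mathbb E\big|U_j-\lfloor R_jv\rfloor\big|\le7$, and therefore
$$H(U_j|Y_I)\le1+\log15<4 .$$
If $g_j=0$, then $U_j$ is constant and this bound is trivial.

We may thus take $\gamma_j=g_j-9$ in (11). With (14), this gives
$$\sum_{j<\ell}2^{-j}g_j\le2p\log(200p^2/\delta)+18 .$$
Since $\ell$ and the $g_j$ were arbitrary, (12) follows. For nondecreasing $g\ge0$, the series $\sum_j2^{-j}g(2^j)$ and $\sum_kg(k)/k^2$ converge or diverge together. ■

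**Remark 3.1:** This proof needs no corrupted memory. The run in part (a) may start from the scheme's prescribed initialization, and it remains a valid run when every agent is duplicated equally often. Both $\nu$ and $\nu'$ are then obtained by letting some agents leave at time $k_0$.

The theorem therefore also covers unbounded state sets. Suppose that the properly initialized runs on (2) keep all states in one bounded set. Then no estimate $C\rho^k$ with $\rho<1$ can hold for all initial states in that set, with $C$ and $\rho$ independent of $m$, $k_0$ and the problem. In this sense, bounded states and global exponential convergence are incompatible. ◊

**Remark 3.2:** For $p=1$, Theorems 3.1 and 3.2 hold with *symmetric* weights, with $\delta/4$ in place of $\delta$ in the constants. In Lemma 3.1, write $\tilde\sigma=\sigma_1-\mathbb E\sigma_1$, take $c_1$ from (5), and use
$$mP=\mathbf 1\mathbf 1^T+\xi_1\tilde\sigma^T+\tilde\sigma\xi_1^T-\mathbb E[\xi_1c_1]\,\tilde\sigma\tilde\sigma^T .$$
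Again $Ph=w$, and the entries of $mP$ differ from one by at most $128\eta$. ◊

The networks used in Theorem 3.2 can be exponentially large in the horizon. That theorem therefore leaves room for a linear rate with a prefactor polynomial in $m$. The next result excludes this, even for a scheme designed for one value of $m$.

**Theorem 3.3:** There are constants $C$ and $N_0$, depending only on $p$ and $\delta$, with the following property. If $m=N^3$ for an integer $N\ge N_0$, and a scheme satisfies
$$\varepsilon_m(k)\le\exp(m^{1/12}-\gamma k)\qquad\text{for all }k\ge1,$$
then $\gamma\le C/\log m$.

*Proof:* We may assume that $0<\gamma\le1$. Below, $C$ denotes constants depending only on $p$ and $\delta$, and $N$ is large.

We construct a run with $N$ agents and inputs $u_i=2^{-i}$. Its length $T$ is the largest power of two not exceeding $\sqrt N$. Let $\sigma_1,\dots,\sigma_{N-1}$ be independent fair bits, let $\sigma_N=0$, and put $Y_{-1}=\mathbf 1^T\sigma$. The run will not depend on the value of $\sigma$. Let $Q=N^4$.

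*(a): Flows with little redundancy.* At time $t$, let the columns of $V\in\mathbb R^{N\times r}$ be an orthonormal basis of the span of the centred message coordinates. We will choose $P[t]\in\mathcal P_{3\delta/4}$ so that $A=Q(P[t]-I)V$ is an integer matrix and $Y_t=A^T\sigma$ satisfies
$$H(Y_t)-H(Y_t|Y_{-1},\dots,Y_{t-1})\le C .\tag{16}$$
If $r=0$, take $P[t]=\phi$. Otherwise, draw independent uniform permutation matrices $\pi_a$ and independent numbers $c_a$, uniform on $[0,\delta/(4a^2)]$, for $a\ge1$. Put
$$P_0=\sum_ac_a\pi_a+\Big(1-\sum_ac_a\Big)\phi\in\mathcal P_{\delta/2}.$$
To form the first $N-1$ rows of $A$, round the entries of $Q(P_0-I)V$ down and add independent uniform integers from $\{1,\dots,N\}$. Choose the last row so that the columns sum to zero.

The matrix $E=A/Q-(P_0-I)V$ has zero column sums and entries of magnitude at most $N^{-2}$. Hence $P[t]=P_0+EV^T$ lies in $\mathcal P_{3\delta/4}$ and satisfies $Q(P[t]-I)V=A$. The columns of $A$ have norm at most $2Q$, so each coordinate of $Y_t$ has variance at most $Q^2$. Lemma 3.3(a), applied after an integer shift, gives
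$$H(Y_t)\le r\log Q+C .\tag{17}$$

Next, fix $v\in\{0,\pm1\}^N$ with $v_N=0$, $\mathbf 1^Tv=0$ and $\|v\|^2\ge N/10$. We claim that
$$\Pr(A^Tv=0)\le CQ^{-r}.\tag{18}$$

Let $\zeta_a=(\pi_aV)^Tv$, and let $b\in\mathbb R^r$ be a unit vector. The second moment of $b^T\zeta_a$ is $\|v\|^2/(N-1)\ge1/10$. This variable is a difference of two sums sampled without replacement from the entries of $Vb$. For a convex function of such a sum, the expectation is at most its value under sampling with replacement [15, Theorem 4]. Each sum therefore has fourth moment at most $4$, and $\mathbb E(b^T\zeta_a)^4\le64$. By the Paley–Zygmund inequality, $|b^T\zeta_a|\ge1/5$ with probability bounded below by an absolute constant.

Select $a_1<\dots<a_r$ greedily, so that each $\zeta_{a_i}$ is at distance at least $1/5$ from the span of those already selected. The waiting times have geometric tails. Condition on the permutations and on the unselected $c_a$. Then $(P_0V)^Tv=\sum_ac_a\zeta_a$ has density at most $(20a_r^2/\delta)^r$. Its unconditional density is therefore at most $C$.

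Choose $i$ with $v_i\ne0$, and condition on the integers added in the other rows. The event $A^Tv=0$ requires $(P_0V)^Tv$ to lie in a fixed cube of side $4N/Q$. Given $P_0$, it also determines the $r$ integers added in row $i$. Its probability is at most $C(4N/Q)^rN^{-r}$, which proves (18).

Now let $\sigma'$ be a conditionally independent copy of $\sigma$, given the past $(Y_{-1},\dots,Y_{t-1})$. The past takes at most $N(4Q\sqrt N+1)^{pT}=e^{o(N)}$ values. A Hamming ball of radius $N/10$ contains at most a fraction $e^{-N/4}$ of the bit vectors. Summing over the values of the past gives
$$\Pr(\|\sigma-\sigma'\|^2<N/10)\le e^{o(N)-N/4}\le Q^{-r}.$$
By (18), some realization of $A$ has $\Pr(A^T\sigma=A^T\sigma')\le CQ^{-r}$. Fix that realization. By Jensen's inequality, the conditional entropy of $Y_t$ is at least minus the logarithm of this probability. With (17), this proves (16).

*(b): Indistinguishable networks with $m$ agents.* Let $\sigma,\sigma'$ now be any two bit vectors with the same $Y_{-1}$ and the same $Y_t$ throughout a window of length $k$. Put $v=\sigma-\sigma'$ and $D=\operatorname{diag}(v)/N^2$.

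At a time $t$ in the window, write $P=P[t]$, let $\Pi=\phi+VV^T$, and define
$$K=P+DP\Pi+\phi D(I-\Pi).$$
Then $K\Pi=(I+D)P\Pi$. Since $A^Tv=0$, we also have $\mathbf 1^TK=\mathbf 1^T(I+D)$. The entries of $K-P$ have magnitude at most $2/N^2$.

Replace agent $i$ by $N^2+v_i$ copies, which gives $m$ agents in all. Let each copy of $i$ give each copy of $j$ the weight
$$\frac{[K]_{i,j}}{N^2(1+[D]_{i,i})(1+[D]_{j,j})}.$$
These weights form a matrix in $\mathcal P_\delta$, and every copy receives what its original received. Comparing with the case $v=0$, as in (7), we obtain
$$|u^T\sigma-u^T\sigma'|\le3m\,\varepsilon_m(k).\tag{19}$$

*(c): Summing over scales.* For $2^j<T$, let $R_j$ be the largest power of two not exceeding
$$\max\{1,\ \exp(\gamma2^j-N^{1/4})/(3m)\}.$$
Since $R_j\le2^{N-1}$, the variable $U_j=\lfloor R_ju^T\sigma\rfloor$ is uniform on $R_j$ values. By (19), it takes at most two values given $Y_{-1}$ and $Y_I$, for any window $I$ of length $2^j$. Hence $H(U_j|Y_I)\le\log(2N)$.

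Lemma 3.3(b) now applies with $\gamma_j=\gamma2^j-2N^{1/4}$, and the right side of (11) is at most $C$ by (16). Keeping only the terms with $2^j\ge N^{1/3}$ gives
$$\frac\gamma2\Big(\frac16\log_2N-2\Big)-2N^{-1/12}\le C,$$
which proves the theorem. ■

It remains to show that the series condition in Theorem 3.2 is sufficient. We use gradient tracking [3], [4], and first give a Lyapunov estimate that is uniform in $m$.

Let $\kappa=L/\mu$, and choose an integer $b$ with $\vartheta=2^{-b}\le1/(100\kappa)$. Divide time into *slots* of $B'=bB$ steps. During a slot the agents resend what they receive. By A2.2, they thereby apply a doubly stochastic matrix $\Phi$ with $\|\Phi-\phi\|_\infty\le\vartheta$.

**Lemma 3.4:** Suppose that A2.1 and A2.2 hold. Start from $x_i=0$ and $d_i=\nabla J_i(0)/L$. In each of $T$ slots, not necessarily consecutive, perform
$$x_i^+=\sum_j[\Phi]_{i,j}(x_j-d_j),\qquad d_i^+=\sum_j[\Phi]_{i,j}d_j+\frac{\nabla J_i(x_i^+)-\nabla J_i(x_i)}L .\tag{20}$$
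Then $\max_i\|x_i-y^*\|\le(2G/\mu)e^{-T/(2\kappa)}$.

*Proof:* Let $\bar x,\bar d$ denote the means, and put
$$a=\|\bar x-y^*\|,\qquad z=\max_i\|x_i-\bar x\|,\qquad e=\max_i\|d_i-\bar d\| .$$
The identity $\bar d=\frac1{mL}\sum_i\nabla J_i(x_i)$ is preserved by (20). Hence $\|\bar d-\nabla J(\bar x)/L\|\le z$ and $\|\bar d\|\le a+z$. A gradient step on $J$ with step size $1/L$ contracts by the factor $1-1/\kappa$. It follows that
$$a^+\le(1-1/\kappa)a+z,\qquad z^+\le\vartheta(z+e),\qquad e^+\le\vartheta e+2(z^++2z+a).$$
The function $\mathcal V=a+4z+e/(8\kappa)$ therefore satisfies
$$\mathcal V^+\le\Big(1-\frac3{4\kappa}\Big)a+2z+\frac e{16\kappa}\le\Big(1-\frac1{2\kappa}\Big)\mathcal V .$$
Initially $\mathcal V\le2G/\mu$, and at all times $\|x_i-y^*\|\le\mathcal V$. ■

**Theorem 3.4:** Let $g\ge0$ be nondecreasing, with $\sum_{k\ge1}g(k)/k^2<\infty$. Given $n,L,\mu,G$ and $B$, there are a time-varying scheme with $p=2n$ and a constant $C$ such that, under A2.1 and A2.2,
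$$\max_i\|x_i[k_0+k]-y^*\|\le Ce^{-g(k)}$$
for all $m$, $k_0$, $k$ and all initial states. At time $t$, each agent stores $O(\log(t+2))$ vectors.

*Proof:* Put $g_j=g(2^{j+2}B')+j$ and $T_j=\lceil2\kappa g_j\rceil$. By hypothesis, we can choose $j_0\ge1$ with
$$\sum_{j\ge j_0}T_j/2^j\le1 .$$
For $j=j_0,j_0+1,\dots$ in turn, assign to *level* $j$ exactly $T_j$ unassigned slots in each dyadic window of $2^j$ slots. The displayed inequality ensures that enough slots remain.

Level $j$ is idle in its first window. In each later window it restarts (20), runs it in its $T_j$ slots, and then writes the result into a register $v_i^j$. By Lemma 3.4, any run started at or after $k_0$ writes a value within
$$\rho_j=(2G/\mu)e^{-g_j}$$
of $y^*$. Set $\rho_{j_0-1}=2G/\mu$. Then $\rho_{j+1}\le\rho_j/2$ for all $j\ge j_0-1$.

To form its estimate at time $t$, agent $i$ starts from $o_i^{j_0-1}=0$. For each level $j$ with $2^jB'\le t$, in increasing order, it lets $o_i^j$ be the projection of $v_i^j$ onto the ball of radius $2\rho_{j-1}$ about $o_i^{j-1}$. The last point obtained is $x_i[t]$. Only these levels need storage.

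Suppose that $2^{j+1}B'\le k<2^{j+2}B'$ with $j\ge j_0$. Between times $k_0$ and $k_0+k$, every level up to $j$ has started and completed a run. The registers of these levels are therefore accurate, their projections are inactive, and $o_i^j=v_i^j$.

Whatever the higher registers contain, they move the estimate by at most $2\sum_{j'\ge j}\rho_{j'}\le4\rho_j$. Hence
$$\|x_i[k_0+k]-y^*\|\le5\rho_j\le(10G/\mu)e^{-g(k)} .$$
For $k<2^{j_0+1}B'$, the error is at most $5\rho_{j_0-1}$, which is covered by enlarging $C$. ■

**Remark 3.3:** Let $g\ge0$ be nondecreasing. Theorems 3.2 and 3.4 show that some scheme (1) achieves $\varepsilon(k)\le Ce^{-g(k)}$ if and only if $\sum_kg(k)/k^2<\infty$. For example, the rate $\exp(-k/\log^2(k+2))$ is attainable, while $\exp(-k/\log(k+2))$ is not. By Theorem 3.1, no regular scheme attains any rate faster than every polynomial. ◊

## IV. CONCLUSIONS

We have studied deterministic schemes that communicate through weighted averages, with guarantees that are uniform in the initial state, the initial time and the network size. Arbitrarily small changes in the weights rule out exact linear convergence. Regular schemes converge at best polynomially. For general schemes, a single series condition describes the attainable rates. The difficulty that self-healing methods have with switching graphs thus cannot be fully removed by nonlinearity or by additional memory.

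We do not claim that the exponent $pq$ is sharp, and we have not constructed a regular scheme that converges exactly. The scheme of Theorem 3.4 needs a reliable common clock and known problem constants. Our lower bounds do not cover randomization, protected identifiers, access to individual messages or weights, or symmetric weights when $p\ge2$.
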